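Claude

*Autonomous unpublished manuscript*

# A DINI CRITERION FOR COMBINED STOCHASTIC CONTROL WITH STATE-DEPENDENT IMPULSES AND NO FIXED COST

**Abstract**

We study discounted combined stochastic control problems on $\mathbf R^n$ with bounded Lipschitz coefficients and Lipschitz intervention maps, in which a jump of length $r$ costs a concave amount $\psi(r)$. If $\int_0^1\psi(r)r^{-1}dr=\infty$, the value function is a uniform limit of smooth verification functions. If the integral converges, the verification method fails for Brownian motion in $\mathbf R^4$ with two linear impulses: every continuous verification function overestimates the value by a prescribed amount on an open set. Among costs with $\psi(r)\ge r^{1/5}$ near $0$, the same integral decides whether all uniformly elliptic problems have optimal controls.

## 1. Introduction

Consider a trader who may double her position whenever she likes, and who pays a fee $\psi(r)$ for a trade of size $r$. By $k$ immediate doublings she can turn the position $2^{-k}$ into the position $1$, whereas doubling does nothing for the position $0$. Her total fee tends to infinity with $k$ exactly when

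$$\int_0^1\frac{\psi(r)}{r}\,dr=\infty, \tag{1.1}$$

that is, when $\psi$ violates Dini's condition. Otherwise an arbitrarily small difference between two states can be magnified at a bounded price. Must noise remove this instability? And can a more elaborate way of trading produce it even under (1.1)?

These questions bear on the verification theorem of Brekke and Øksendal [BØ, Theorem 3.1]. That theorem allows a general intervention map $\gamma(x,\zeta)$ and an intervention cost that may vanish. It shows that a continuous, stochastically $C^2$ solution of certain quasi-variational inequalities bounds the value function from above. To obtain an optimal control one must also exclude accumulation of the intervention times. For this, [BØ, Remark 3.2] asks that the cost be locally bounded away from zero.

Our aim is to find how small the cost may be before the method stops working. For discounted problems on $\mathbf R^n$ with bounded Lipschitz coefficients, Lipschitz $\gamma$ and concave $\psi$, the dividing line is (1.1).

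- If (1.1) fails, there is a Brownian problem in $\mathbf R^4$ whose value function is discontinuous and is far below every verification function on an open set. A variant in $\mathbf R^5$ has no optimal control (Theorem 3.1).
- If (1.1) holds, smooth verification functions approximate the value function uniformly from above, and controls with a bounded number of interventions approximate it uniformly from below. No ellipticity is needed (Theorem 4.1).
- If in addition the diffusion is uniformly elliptic and $\psi(r)\ge r^{1/5}$ near $0$, the value function is Lipschitz, small jumps are never optimal, and an optimal control exists in the weak formulation (Theorem 5.1).

Thus every power cost $r^p$, $0<p\le1$, is too small. A cost equal to $(\log\frac1r)^{-p}$ near $0$ is large enough precisely when $p\le1$.

Most of the literature, following [BL], assumes a fixed cost. Vanishing costs for additive impulses are studied in [MR]. Additive impulses do not magnify differences between states, so the instability above does not arise there. For general intervention maps, continuity is obtained in [Se], [BCS] and [RZ] from comparison principles, which rest on a fixed cost or a strict supersolution. The Lipschitz estimates in [RZ] also require a large discount rate and an intervention operator that does not multiply Lipschitz constants. Christensen [C] characterizes the value function, when it is measurable, as the least element of a class of superharmonic functions. He needs no fixed cost for this, and Theorem 3.1 shows that his class cannot be restricted to continuous functions. Without impulses, the value function is the infimum of the smooth supersolutions [FV]. We have not found condition (1.1) in earlier work on impulse control.

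## 2. Combined stochastic control without a fixed cost

Between interventions the state $X_t\in\mathbf R^n$ satisfies

$$dX_t=b(X_t,u_t)dt+\sigma(X_t,u_t)dB_t,\qquad u_t\in U. \tag{2.1}$$

An impulse $\zeta\in Z$ moves the state from $x$ to $\gamma(x,\zeta)$ and costs

$$c(x,\zeta)=\psi(|\gamma(x,\zeta)-x|)+c_0(x,\zeta),\qquad c_0\ge0. \tag{2.2}$$

By a *problem* we mean a discount rate $\rho>0$ together with data satisfying the following conditions.

(2.3) $U$ and $Z$ are compact subsets of Euclidean spaces. The functions $b,\sigma,\gamma,c_0$ and the profit rate $f(x,\alpha)$ are continuous, and Lipschitz in $x$ with a common constant $L\ge1$. The functions $b,\sigma,f$ are bounded.

(2.4) $\psi:[0,\infty)\to[0,\infty)$ is continuous, concave, nondecreasing and positive on $(0,\infty)$.

Matrices carry the Hilbert–Schmidt norm. The case $\psi(0)>0$ is that of a *fixed cost*. A problem is *uniformly elliptic* if $\sigma\sigma^T\ge2\nu I$ for some $\nu>0$.

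**DEFINITION 2.1.** An *admissible control* $w$ consists of a filtered probability space with a Brownian motion $B$, a progressively measurable $U$-valued process $u$, stopping times $0\le\tau_1\le\tau_2\le\cdots\le\infty$ tending to $\infty$, and $\mathcal F_{\tau_k}$-measurable impulses $\zeta_k$. Its performance from the initial state $x$ is

$$J^w(x)=E\Big[\int_0^\infty e^{-\rho t}f(X_t,u_t)dt-\sum_ke^{-\rho\tau_k}c(X_{\tau_k^-},\zeta_k)\Big]. \tag{2.5}$$

Here $X_{\tau_k^-}$ is the state just before the $k$-th intervention. Simultaneous interventions are carried out in order.

The *value function* is $\Phi=\sup_wJ^w$. We write $\Phi_N$ for the supremum over controls with at most $N$ interventions. After adding a constant to $f$ we may assume $0\le f\le\rho m$ with $m\ge1$. Then $0\le\Phi_N\le\Phi\le m$. Put

$$\mathcal L^\alpha h=b(x,\alpha)\cdot Dh+\tfrac12\operatorname{tr}\big(\sigma\sigma^T(x,\alpha)D^2h\big)-\rho h,$$

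$$\mathcal Mh(x)=\sup_{\zeta\in Z}\{h(\gamma(x,\zeta))-c(x,\zeta)\},\qquad \mathcal Nh=\max(h,\mathcal Mh).$$

**DEFINITION 2.2.** A *smooth verification function* is a $C^\infty$ function $\phi$, bounded together with all its derivatives, such that

$$\mathcal L^\alpha\phi+f(\cdot,\alpha)\le0\ \text{ for all }\alpha\in U,\qquad\phi\ge\mathcal M\phi. \tag{2.6}$$

By Itô's formula such a function satisfies $\phi\ge\Phi$.

**REMARK 2.3.** To pass to the setting of [BØ], add time $s$ as a coordinate, take the whole space as the domain, and put $K=-e^{-\rho s}c$. If $\phi$ is a smooth verification function, then $e^{-\rho s}\phi$ satisfies conditions (3.6)–(3.10) of [BØ]. We do not require $u$ to be Markov. This makes no difference in our examples, which have no continuous control.

We shall use three standard facts, none of which involves a fixed cost. For $g$ uniformly continuous and bounded above, let

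$$\mathcal Tg(x)=\sup_{u,\ \tau\le\infty}E\Big[\int_0^\tau e^{-\rho t}f(X_t,u_t)dt+e^{-\rho\tau}g(X_\tau)\Big],$$

where no interventions are made.

**(F1)** (Dynamic programming [K2].) The function $h=\mathcal Tg$ is bounded and uniformly continuous. In the absence of interventions, $e^{-\rho t}h(X_t)+\int_0^te^{-\rho s}f\,ds$ is a supermartingale for every $u$.

**(F2)** (Iterated optimal stopping; see [ØS, Ch. 7].) We have $\Phi_0=\mathcal T0$ and $\Phi_{N+1}=\mathcal{TM}\Phi_N=\mathcal{TN}\Phi_N$. Moreover $\Phi_N\uparrow\Phi$, since omitting all but the first $N$ interventions loses at most $mE[e^{-\rho\tau_{N+1}}]$. Hence the supermartingale inequality of (F1) holds for $\Phi$.

**(F3)** (Regularity [K2], [Sa].) Let the problem be uniformly elliptic. On $\{\mathcal Tg>g\}$ the function $\mathcal Tg$ is a $C^2$ solution of $\max_\alpha\{\mathcal L^\alpha h+f\}=0$. If $g$ is Lipschitz and $0\le g\le m$, then for $\kappa>0$ the equation

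$$\max_{\alpha\in U}\{\mathcal L^\alpha h+f(\cdot,\alpha)\}+\kappa(g-h)^+=0 \tag{2.7}$$

has a solution $h_\kappa$ with values in $[0,m]$, whose derivatives up to order two are bounded and uniformly Hölder continuous. As $\kappa\to\infty$, $h_\kappa\to\mathcal Tg$ uniformly. Indeed, $h_\kappa$ is the value when stopping is allowed only at Poisson times of rate $\kappa$, and waiting for the next such time loses $O(\kappa^{-1/2})$.

## 3. Costs for which verification fails

In this section the uncontrolled state is a standard Brownian motion, $\rho=1$ and $c_0=0$. Multiplying $\psi$ and $f$ by a constant, we normalize $\psi(1)=1$. Write points of $\mathbf R^4$ as $z=(x,y)\in\mathbf R\times\mathbf R^3$, and put

$$\gamma_1(z)=(2x,16y),\qquad\gamma_2(z)=0,$$

$$\Gamma(z)=x^2|y|^{-1/2}\ \ (y\ne0),\qquad\Gamma(0)=0,\qquad\Gamma(x,0)=\infty\ \ (x\ne0).$$

The sets where $\Gamma$ is large are invariant under $\gamma_1$. Like Lebesgue's spine in potential theory, they are too thin at the origin for Brownian motion to find them.

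**THEOREM 3.1 (Dini costs are too small)**

Suppose that (1.1) fails, and let $H\ge2$.

a) There is a nonnegative $f\in C_0^\infty(\mathbf R^4)$ such that the problem with the two impulses $\gamma_1,\gamma_2$ satisfies

$$\Phi\le\Gamma+\tfrac14,\qquad\Phi(2^{-k},0)\ge H\quad(k=1,2,\dots). \tag{3.1}$$

In particular $\Phi$ is discontinuous at $0$. Every continuous $\phi$ with $\phi\ge\Phi_0$ and $\phi\ge\mathcal M\phi$, and hence every upper bound supplied by [BØ, Theorem 3.1a], satisfies

$$\phi(z)\ge H-\psi(|z|)\quad\text{for all }z. \tag{3.2}$$

b) There is a problem in $\mathbf R^4\times\mathbf R$, with profit rate $f(z)$ and a countable compact family of affine intervention maps, which has no optimal control from any state $(z,\xi)$ with

$$\Gamma(z)+\tfrac14+\psi\big(\sqrt{1+|z|^2}\big)<H. \tag{3.3}$$

*Proof.* a) For $\delta>0$ put

$$\omega_\delta(y)=(|y|^2+\delta^2)^{-1/4},\qquad p_\delta(y)=E\int_0^\infty e^{-t}\omega_\delta(y+B'_t)dt,$$

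where $B'$ is Brownian motion in $\mathbf R^3$. We have $\omega_\delta\le|y|^{-1/2}$, $|D\omega_\delta|\le|y|^{-3/2}$ and

$$E|y+B'_t|^{-a}\le E|B'_t|^{-a}=C_at^{-a/2}\qquad(0<a<3).$$

So there is $\varepsilon\in(0,1]$ with $\varepsilon p_\delta\le\frac14$ and $\varepsilon|Dp_\delta|\le1$ for all $\delta$. The function $p_\delta$ is smooth and radial, and nonincreasing in both $|y|$ and $\delta$. Define

$$W_\delta(z)=\varepsilon\big(x^2\omega_\delta(y)+p_\delta(y)\big).$$

Since $\frac12\Delta p_\delta-p_\delta=-\omega_\delta$ and

$$\Delta\omega_\delta=\tfrac54|y|^2\omega_\delta^9-\tfrac32\omega_\delta^5\le-\tfrac14\omega_\delta^5,$$

we get

$$\tfrac12\Delta W_\delta-W_\delta\le-\tfrac\varepsilon8x^2\omega_\delta^5. \tag{3.4}$$

Since $4\omega_{16\delta}(16y)=\omega_\delta(y)$ and $\psi(r)\ge\min(r,1)$, we also get

$$W_{16\delta}(\gamma_1(z))\le W_\delta(z),\qquad W_\delta(0)\le W_\delta(z)+\psi(|z|). \tag{3.5}$$

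For Brownian motion started at $(1,0)$, the expectation of $x^2|y|^{-5/2}$ at time $t$ is at least $C_{5/2}t^{-5/4}$, which is not integrable at $0$. Also $\sum_j\psi(2^{-j})<\infty$, because (1.1) fails. By monotone convergence we can therefore choose a smooth $f$, compactly supported in $\{y\ne0\}$, with

$$0\le f\le\tfrac\varepsilon{16}x^2|y|^{-5/2},\qquad\Phi_0(1,0)\ge H+\sum_{j\ge1}\psi(2^{-j}). \tag{3.6}$$

There is then $\delta_0>0$ such that $f\le\frac\varepsilon8x^2\omega_\delta^5$ for all $\delta\le\delta_0$.

Take a control with at most $N$ interventions, and let $\delta=16^{-N}\delta_0$. Apply Itô's formula to $e^{-t}W_{16^j\delta}(X_t)$, where $j$ is the number of times $\gamma_1$ has been used so far. By (3.4), (3.5) and the nonnegativity of these functions, the performance is at most $W_\delta(z)\le\Gamma(z)+\frac14$. Letting $N\to\infty$ gives the first part of (3.1).

From $(2^{-k},0)$, $k$ immediate uses of $\gamma_1$ lead to $(1,0)$ at the cost $\sum_{j=1}^k\psi(2^{-j})$. With (3.6) this gives the second part of (3.1). The same chain shows that $\phi(2^{-k},0)\ge H$ for $\phi$ as in the statement. By continuity $\phi(0)\ge H$, and the impulse $\gamma_2$ yields (3.2).

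b) Put $\chi(z)=\psi(\sqrt{1+|z|^2})$. Then $\chi\ge1$ and $\chi$ is $1$-Lipschitz. Consider an auxiliary problem in $\mathbf R^4$ in which only $\gamma_1$ may be used, but the controller may retire at any stopping time $\tau$ and receive $H-\chi(X_\tau)$. Let $V$ be its value function. The estimates in a) give

$$H-\chi\le V\le H-\tfrac34+\Gamma,\qquad V(2^{-k},0)\ge H. \tag{3.7}$$

As in (F2), $V$ is a bounded increasing limit of functions of the form $\mathcal Tg$. So it satisfies the supermartingale inequality of (F1), and it is $1$-excessive.

A bounded $1$-excessive function is almost surely continuous along Brownian paths. This is Doob's theorem [D] on superharmonic functions, applied to $V(z)\cos(\sqrt2s)$ in a slab of $\mathbf R^5$. Any ball centred at $0$ contains a point $(2^{-k},0)$. Brownian motion started there has positive probability of reaching the open set $\{y\ne0,\ \Gamma<\frac14\}$ before leaving the ball. By (3.7), $V$ therefore takes every value in $[H-\frac12,H]$ in every such ball. Choose $a_j\in\mathbf R^4$, $j\ge1$, with

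$$V(a_j)=H-2^{-j},\qquad|a_j|<2^{-j},$$

and put $a_0=0$. Then $V(a_j)+|a_j|<H$ for all $j\ge0$.

The intervention maps of our problem are

$$(z,\xi)\mapsto(\gamma_1(z),\xi)\qquad\text{and}\qquad(z,\xi)\mapsto(a_j,\xi+1),\quad j\ge0.$$

We call the latter *resets*. The $j$-th reset costs $\chi(z-a_j)$, and $\Phi$ does not depend on $\xi$. By (3.7),

$$V(a_j)-\chi(z-a_j)\le V(a_j)+|a_j|-\chi(z)<H-\chi(z)\le V(z).$$

Also $V(\gamma_1(z))-\psi(|\gamma_1(z)-z|)\le V(z)$. Combining these inequalities with the supermartingale inequality between interventions, we obtain:

(3.8) $J^w\le V$ for every $w$, with strict inequality if $w$ uses a reset with positive probability.

We claim that $\Phi=V$. Put $d=H-\limsup_j\Phi(a_j)\ge0$. Take a strategy for the auxiliary problem, started at $z$, with performance $J$ and retirement time $\tau$. Replace retirement by a reset to $a_j$ followed by a nearly optimal control. Letting $j\to\infty$ along a suitable subsequence gives

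$$\Phi(z)\ge J-d\,E[e^{-\tau}]. \tag{3.9}$$

We have $J\le m(1-E[e^{-\tau}])+H-1$. So $J\ge H-\frac12$ implies $E[e^{-\tau}]\le1-\frac1{2m}$. Hence

$$\Phi(a_j)\ge V(a_j)-d\big(1-\tfrac1{2m}\big)\qquad(j\ge2).$$

Letting $j\to\infty$ gives $d=0$, and (3.9) proves the claim.

By (3.8), an optimal control uses no reset. By a), its performance is then at most $\Gamma(z)+\frac14$. Under (3.3) this is less than $H-\chi(z)\le\Phi(z)$, a contradiction. □

**REMARK 3.2.** For the proportional cost $\psi(r)=r$, smooth verification functions fail already in the plane. Take the two impulses $(x,y)\mapsto(x\pm y,2y)$. Neither increases

$$W=e^{(x-|y|)/2}=\min\big(e^{(x+y)/2},e^{(x-y)/2}\big).$$

Both exponentials solve $\frac12\Delta h-h=-\frac34h$, so $0\le f\le\frac34W$ implies $\Phi(0,0)\le1$. Fix a nonzero $f_0\in C_0^\infty$ with $0\le f_0\le\frac34W$, and let $f(x,y)=e^{R/2}f_0(x-R,y)$. Then $f\le\frac34W$ and $\Phi_0(R,0)=Ce^{R/2}$ with $C>0$.

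If $\phi\in C^1$ and $\phi\ge\mathcal M\phi$, letting $y\to0$ from both sides gives $|\phi_y\pm\phi_x|\le\sqrt2$ on the $x$-axis. Hence $|\phi_x|\le\sqrt2$ there. So every smooth verification function has $\phi(0,0)\ge Ce^{R/2}-\sqrt2R$, which is arbitrarily large.

## 4. Completeness of the verification theorem

We now show that no gap between value and verification functions can occur under (1.1).

**THEOREM 4.1 (Approximation from both sides)**

Suppose that (1.1) holds. Then in every problem, and for every $\varepsilon>0$, there are an integer $N$ and a smooth verification function $\phi$ such that

$$\Phi_N\le\Phi\le\phi\le\Phi_N+\varepsilon\quad\text{on }\mathbf R^n. \tag{4.1}$$

In particular $\Phi$ is uniformly continuous.

In the proof a follower imitates a leader who starts nearby. Copying an intervention may multiply their distance by $L$. Ignoring it adds the jump length to the distance, but saves the fee. The choice depends on the fee per unit length, which leads us to define

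$$\theta(\lambda)=\min\big(1,\ \inf\{\psi(s):s>0,\ \psi(s)\le\lambda s\}\big),\qquad\lambda>0.$$

**LEMMA 4.2.** The function $\theta$ is nonincreasing. Under (1.1) it is positive and continuous for large $\lambda$, and

$$\int^\infty\theta(\lambda)\frac{d\lambda}\lambda=\infty. \tag{4.2}$$

*Proof.* The first statement is clear. By concavity $\psi(s)/s$ is nonincreasing, and by (1.1) it is unbounded. It is strictly decreasing, since a concave function that equals $\lambda s$ on an interval is at most $\lambda s$ everywhere. Let $s(\lambda)$, $\lambda\ge\psi(1)$, be its inverse. Then $\theta(\lambda)=\min(1,\lambda s(\lambda))$, where $\lambda s(\lambda)=\psi(s(\lambda))$ is nonincreasing. Now (4.2) follows from

$$\int_{\psi(1)}^\infty s(\lambda)d\lambda=\int_0^1\Big(\frac{\psi(r)}r-\psi(1)\Big)dr=\infty.\qquad\square$$

We also need a bound for the price of copying. Suppose $s=|\gamma(y,\zeta)-y|>0$ and $|x-y|\le r$. Then $|\gamma(x,\zeta)-x|\le s+2Lr$, and concavity gives

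$$c(x,\zeta)\le c(y,\zeta)+Lr\Big(1+\frac{2\psi(s)}s\Big). \tag{4.3}$$

For smoothing we use Krylov's method of shaking the coefficients [K3]; see [BMZ] for its use in impulse control. For $\delta>0$, enlarge both $U$ and $Z$ by a parameter $e\in\mathbf R^n$ with $|e|\le\delta$. Evaluate $b,\sigma,f,c_0$ at $x+e$ instead of $x$, and use the intervention map $\gamma(x+e,\zeta)-e$. This is again a problem in the sense of Section 2, with intervention cost $c(x+e,\zeta)$. Let $\Phi^\delta$ be its value function.

**LEMMA 4.3.** Under (1.1), for every $\varepsilon>0$ there are $N$ and $C$ such that

$$\Phi^\delta(y)\le\Phi_N(x)+C(|x-y|+\delta)+\varepsilon\quad\text{for all }x,y\in\mathbf R^n,\ \delta>0. \tag{4.4}$$

*Proof.* Put $Q=9L$ and $\beta=4L^2$, and fix $T$ with $me^{-\rho T}\le\varepsilon/2$. Let the leader's state $Y$ start at $y$ and follow a control for the shaken problem. We may assume that its performance is nonnegative. Its expected discounted intervention cost is then at most $m$.

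The follower's state $X$ starts at $x$ and obeys the original dynamics, with the same $B$ and $u$. Put

$$R_t=(|Y_t-X_t|^2+\delta^2)^{1/2},\qquad\lambda_t=Q^{N-j}e^{\beta(T-t)},$$

where $j$ is a counter, initially $0$. When the leader makes a jump of length $s$ and the current weight is $\lambda$, the follower acts as follows.

1. If $\psi(s)\ge\lambda s$, she does nothing.
2. If $\lambda s/Q\le\psi(s)<\lambda s$, she does nothing, and $j$ increases by one.
3. If $\psi(s)<\lambda s/Q$, she uses the leader's impulse $\zeta$, and $j$ increases by one.

The procedure ends at time $T$, or as soon as $j=N$ if that happens earlier. Call the final time $S$. The follower makes no further interventions, so she makes at most $N$.

Up to the end of the procedure, let $\Xi_t$ be $e^{-\rho t}\lambda_tR_t$, plus the leader's discounted net profit so far, minus the follower's.

Between interventions, the two sets of coefficients are evaluated at points at most $\sqrt2R$ apart. By Itô's formula the drift of $R$ is at most $(\sqrt2L+L^2)R$, and the profit rates differ by at most $\sqrt2LR$. Since $\lambda\ge1$ and $\beta\ge2\sqrt2L+L^2$, the drift of $\Xi$ is nonpositive.

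The jumps of $\Xi$ are also nonpositive. In cases 1 and 2, $R$ grows by at most $s$. So $\lambda R$ grows by at most $\psi(s)$, and the leader pays at least this much. In case 3 the new value of $R$ is at most $\sqrt2LR+2\delta\le4LR$. By (4.3) and $\lambda\ge Q$, the follower's cost exceeds the leader's by at most

$$\sqrt2LR(1+2\lambda/Q)\le5LR\lambda/Q.$$

This excess plus the new value of $\lambda R$ is at most $9LR\lambda/Q=\lambda R$.

Thus $\Xi$ is a local supermartingale. It is bounded below by $-m$ minus the leader's total discounted cost, which is integrable. Hence

$$E[\Xi_S]\le Q^Ne^{\beta T}(|x-y|+\delta).$$

After the procedure the leader gains at most $me^{-\rho S}$, and the follower gains at least $0$. So the leader's performance exceeds the follower's by at most

$$Q^Ne^{\beta T}(|x-y|+\delta)+me^{-\rho T}+mP[j\text{ reaches }N].$$

Whenever $j$ increases, the leader pays at least $\theta(\lambda)\ge\theta(Q^{N-j}e^{\beta T})$. Markov's inequality gives

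$$P[j\text{ reaches }N]\le me^{\rho T}\Big/\sum_{i=1}^N\theta(Q^ie^{\beta T}).$$

By (4.2) the series diverges, so this probability is at most $\varepsilon/(2m)$ for large $N$. □

*Proof of Theorem 4.1.* Fix $e$ with $|e|\le\delta$, and put $h_e(x)=\Phi^\delta(x-e)$. An immediate intervention $(\zeta,e)$ shows that

$$h_e(x)\ge h_e(\gamma(x,\zeta))-c(x,\zeta).$$

If $X$ solves (2.1) with a constant control $\alpha$, then $X-e$ solves the shaken equation with control $(\alpha,e)$. By (F2),

$$h_e(x)\ge E\Big[\int_0^te^{-\rho s}f(X_s,\alpha)ds+e^{-\rho t}h_e(X_t)\Big].$$

Let $\phi$ be the average of $h_e$ against a smooth probability density supported in $\{|e|\le\delta\}$. Then $\phi$ is smooth, is bounded together with its derivatives, and inherits both inequalities. Letting $t\to0$ gives (2.6). By (4.4), $\phi\le\Phi_N+2C\delta+\varepsilon$. Since $\varepsilon$ and then $\delta$ may be taken as small as we like, (4.1) follows. □

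## 5. Lipschitz continuity and optimal controls

With nondegenerate noise and a mild lower bound on $\psi$, a cost satisfying (1.1) can be replaced by a fixed cost without changing the value.

**THEOREM 5.1 (Reduction to a fixed cost)**

Suppose that (1.1) holds and that

$$\psi(r)\ge r^{1/5}\quad\text{for all sufficiently small }r. \tag{5.1}$$

Then the following hold in every uniformly elliptic problem.

a) The functions $\Phi_N$ and $\Phi$ are Lipschitz, with a common constant.

b) There is $s_0>0$ such that $\Phi(\gamma(x,\zeta))-c(x,\zeta)<\Phi(x)$ whenever $0<|\gamma(x,\zeta)-x|\le s_0$. Moreover, $\Phi$ is unchanged when $\psi$ is replaced by a suitable $\tilde\psi\ge\psi$ with $\tilde\psi(0)>0$.

c) An optimal admissible control exists from every initial state.

Since $\mathcal N$ may multiply Lipschitz constants, the iteration (F2) need not preserve a Lipschitz bound. However, a profitable intervention leads to a state of higher value. We therefore use a bound that becomes stricter at higher values.

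Let $A\ge1$ and $I=[0,(A+1)m]$. Let $\lambda$ be a positive, decreasing $C^2$ function on $I$, and put $\mu=-\lambda'$. Call $h:\mathbf R^n\to[0,m]$ *tame* if, whenever $h(y)>h(x)$,

$$h(y)-h(x)\le\lambda(v)|y-x|,\qquad\text{where } v=h(y)+A\big(h(y)-h(x)\big). \tag{5.2}$$

We call $v$ the *level* of the pair $(x,y)$. A tame function has Lipschitz constant at most $\lambda(0)$.

The next proof uses the two-point method of Ishii and Lions [IL], with the mixture of reflection and synchronous coupling found in [PW]. Two-point estimates that bound the gradient in terms of the height of the solution appear, in a different form, in [AX].

**LEMMA 5.2.** In a uniformly elliptic problem there are constants $A\ge1$ and $\lambda_0\ge1$, independent of $\psi$, with the following property. If

$$\lambda\ge\lambda_0,\qquad\lambda\le\mu\le\lambda^2,\qquad\lambda\lambda''\le\tfrac32\mu^2\quad\text{on }I, \tag{5.3}$$

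then $\mathcal T$ maps tame functions to tame functions.

*Proof.* Suppose that $g$ is tame and $\mathcal Tg$ is not. Let $h=h_\kappa$ solve (2.7). For pairs with $h(y)>h(x)$ put

$$F(x,y)=h(y)-h(x)-\lambda(v)r,\qquad r=|y-x|.$$

By (F3) there is $\varepsilon>0$ such that $\sup F\ge2\varepsilon$ for all large $\kappa$. Where $F>0$ we have $r<m/\lambda(v)$.

For large $\kappa$, every pair with $F\ge\varepsilon$ has $h(y)>g(y)$. To see this, note that $F$ is increasing in $h(y)$, and decreasing and Lipschitz in $h(x)$. Also $h\ge g-o(1)$ uniformly as $\kappa\to\infty$. So $h(y)\le g(y)$ would make $g$ violate (5.2). Fix such a $\kappa$.

At pairs with $F\ge\varepsilon$, $r$ is bounded away from $0$. So $F$ has bounded, uniformly continuous derivatives up to order two in neighbourhoods of fixed radius of these pairs. Along a maximizing sequence, therefore, $DF\to0$ and every limit point of $D^2F$ is nonpositive. By passing to limits in the finitely many quantities below, we may argue as if the maximum were attained at a pair $(x,y)$.

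Put $e=(y-x)/r$ and

$$P_x=1+A\mu r,\quad P_y=1+(A+1)\mu r,\quad q_x=\frac{A\lambda}{P_x},\quad q_y=\frac{(A+1)\lambda}{P_y},\quad q=q_x+q_y.$$

Then

$$\mu rq\le2\lambda,\qquad0\le q_y-q_x=\frac\lambda{P_xP_y}\le\frac qA. \tag{5.4}$$

The first order conditions are

$$P_yDh(y)=P_xDh(x)=\lambda e. \tag{5.5}$$

If $x$ and $y$ move with constant velocities $\xi$ and $\xi'$, then

$$\dot v=q_y\,e\cdot\xi'-q_x\,e\cdot\xi,\qquad\dot r=e\cdot(\xi'-\xi),\qquad\ddot r=\frac{|\xi'-\xi|^2-\dot r^2}r.$$

The second order condition and (5.3) give

$$P_yD^2h(y)(\xi',\xi')-P_xD^2h(x)(\xi,\xi)\le\frac{3\mu^2r}{2\lambda}\dot v^2-2\mu\dot v\dot r+\lambda\ddot r. \tag{5.6}$$

Let $\alpha$ attain the maximum in (2.7) at $y$. Write $a=\sigma\sigma^T(\cdot,\alpha)=\nu\,\mathrm{Id}+\Sigma^2$, with $\Sigma$ symmetric and positive. Since $\Sigma^2\ge\nu\,\mathrm{Id}$, the matrix $\Sigma$ is bounded and Lipschitz, uniformly in $\alpha$. Below, $C$ denotes constants depending only on $n,L,\nu,\rho,m$ and $\sup|\sigma|$.

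Take an orthonormal basis $e_1=e,e_2,\dots,e_n$. We apply (5.6) to three kinds of pairs $(\xi,\xi')$.

- For $\sqrt\nu(-e,e)$ we have $\dot v=\sqrt\nu q$, $\dot r=2\sqrt\nu$ and $\ddot r=0$. By (5.4) the right side is at most $3\nu\mu q-4\nu\mu q=-\nu\mu q$.
- For $\sqrt\nu(e_i,e_i)$, $i\ge2$, the right side vanishes.
- For $(\Sigma(x)e_i,\Sigma(y)e_i)$, $i\ge1$, we have $|\xi'-\xi|\le Cr$ and $|\dot v|\le Cq(A^{-1}+r)$. By (5.4) the right side is at most $C\mu q(A^{-1}+r)^2+C\lambda r$.

Summing, we find that $G=P_y\operatorname{tr}(aD^2h)(y)-P_x\operatorname{tr}(aD^2h)(x)$ satisfies

$$G\le-\nu\mu q+C\mu q(A^{-1}+r)^2+C\lambda r.$$

Choose $A$ with $4C/A^2\le\nu/2$, and take $\lambda_0\ge mA$, so that $r\le1/A$. Then

$$G\le-\tfrac12\nu\mu q+C\lambda r. \tag{5.7}$$

On the other hand, $\mathcal L^\alpha h+f$ vanishes at $y$ and is nonpositive at $x$. Using (5.5) and $P_yh(y)\ge P_xh(x)$, we get

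$$\tfrac12G\ge-\lambda e\cdot\big(b(y,\alpha)-b(x,\alpha)\big)-P_yf(y,\alpha)+P_xf(x,\alpha)\ge-L\lambda r-\rho m\mu r-LrP_x.$$

Here $\lambda\le\mu$ and $P_x\le1+\mu\le2\mu$. Comparison with (5.7) gives $q\le Cr\le Cm/\lambda_0$. But $\mu r\le m\lambda$ by (5.3), so

$$q\ge\frac{A\lambda}{1+Am\lambda}\ge\frac1{1+m}.$$

For large $\lambda_0$ this is a contradiction. □

From now on $A$ is fixed as in Lemma 5.2, and $Q=9AL$.

**LEMMA 5.3.** Suppose that, for all $v,v'\in I$,

$$\lambda(v)\ge Q,\qquad\lambda(v)\,\theta(\lambda(v))\ge4ALm, \tag{5.8}$$

$$\lambda(v')\le\lambda(v)/Q\quad\text{whenever}\quad v'\ge v+\tfrac12\theta(\lambda(v)). \tag{5.9}$$

Then $\mathcal N$ maps tame functions to tame functions.

*Proof.* Let $h$ be tame and $g=\mathcal Nh$, so that $h\le g\le m$. Suppose that $\delta=g(y)-g(x)>\lambda r$, where $r=|y-x|$, $v=g(y)+A\delta$ and $\lambda=\lambda(v)$.

If $g(y)=h(y)$, the same pair violates (5.2) for $h$. Hence $g(y)=h(y')-c(y,\zeta)$ for some $\zeta$, where $y'=\gamma(y,\zeta)$. Put $s=|y'-y|$.

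We first ignore the intervention at $x$. For $h$, the pair $(x,y')$ has difference at least $\delta+\psi(s)$ and level $v_1\ge v+\psi(s)$. Therefore

$$\lambda r+\psi(s)<\lambda(v_1)(r+s). \tag{5.10}$$

Since $\lambda(v_1)\le\lambda$, this forces $\psi(s)<\lambda s$. So $\psi(s)\ge\theta(\lambda)$, and $\lambda(v_1)\le\lambda/Q$ by (5.9). Substituting this into (5.10) gives

$$s>(Q-1)r\ge8ALr,\qquad\psi(s)<\lambda s/Q. \tag{5.11}$$

We now copy the intervention. Put $x'=\gamma(x,\zeta)$ and $\omega=Lr(1+2\psi(s)/s)$. By (5.8), (5.11) and $r<m/\lambda$,

$$\omega\le\frac{3L\lambda r}Q\le\frac{\lambda r}2,\qquad A\omega\le\frac{\theta(\lambda)}4+\frac{\psi(s)}4\le\frac{\psi(s)}2.$$

Since $g(x)\ge h(x')-c(x,\zeta)$, inequality (4.3) gives

$$h(y')-h(x')\ge\delta-\omega>\lambda r/2.$$

The level of the pair $(x',y')$ is at least $v+\psi(s)-A\omega\ge v+\theta(\lambda)/2$. So (5.2) and (5.9) give $h(y')-h(x')\le(\lambda/Q)Lr<\lambda r/2$, a contradiction. □

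**LEMMA 5.4.** Under (1.1) and (5.1) there is a function $\lambda$ satisfying (5.3), (5.8) and (5.9).

*Proof.* If $\psi(s)=\lambda s\ge s^{1/5}$, then $\psi(s)\ge\lambda^{-1/4}$. Together with Lemma 4.2, this shows that for large $t$ the function $\vartheta(t)=\theta(e^t)$ is continuous and nonincreasing, with

$$e^{-t/4}\le\vartheta(t)\le1,\qquad\int^\infty\vartheta(t)dt=\infty.$$

For such $t$ define a $C^1$ function $\eta$ by

$$\frac1{\eta(t)}=Q\int_t^\infty\frac{e^{(t-t')/2}}{\vartheta(t')}dt'.$$

Differentiation gives $\eta'\ge-\eta/2$. The integral is at least $2/\vartheta(t)$. Splitting it at $2t$ shows that it is at most $2/\vartheta(2t)+4$. Hence

$$\frac{\vartheta(2t)}{6Q}\le\eta(t)\le\frac{\vartheta(t)}{2Q}.$$

In particular $\int^\infty\eta=\infty$, and $e^{-t}\le\eta(t)\le1$ for large $t$.

Take $t_0$ large, and choose $t_1$ with $\int_{t_0}^{t_1}\eta=(A+1)m$. Define $\lambda$ on $I$ by

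$$\lambda(v)=e^t\quad\text{when}\quad v=\int_t^{t_1}\eta.$$

Then $\mu=\lambda/\eta$ and $\lambda\lambda''/\mu^2=1-\eta'/\eta\le\frac32$. So (5.3) holds. Condition (5.8) holds because $\lambda\theta(\lambda)\ge\lambda^{3/4}$. Finally,

$$\int_{t-\log Q}^t\eta\le\sqrt Q\,(\log Q)\,\eta(t)\le Q\eta(t)\le\tfrac12\vartheta(t),$$

which gives (5.9). □

*Proof of Theorem 5.1.* a) The function $0$ is tame. By (F2) and Lemmas 5.2–5.4, every $\Phi_N$ is tame. So $\Phi_N$ and $\Phi$ have Lipschitz constant at most $\Lambda=\lambda(0)$.

b) Choose $s_0$ with $\psi(s)\ge2\Lambda s$ on $[0,s_0]$. The strict inequality follows from a). Let $\tilde\psi$ equal $\psi$ on $[s_0,\infty)$, and equal a supporting line of $\psi$ at $s_0$ on $[0,s_0]$. Then $\tilde\psi$ satisfies (2.4) and $\tilde\psi\ge\psi$. Since $\psi(s)/s$ is unbounded, $\tilde\psi(0)>0$.

If $h$ is $\Lambda$-Lipschitz, jumps of length at most $s_0$ do not contribute to $\mathcal Nh$ for either cost. By (F2) and induction, the two costs give the same $\Phi_N$, and hence the same $\Phi$.

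c) Since $\psi\le\tilde\psi$, it is enough to find an optimal control for $\tilde\psi$. We use this cost for the rest of the proof, and follow the construction in [BØ]. By (F2) and Theorem 4.1, $\Phi=\mathcal{TM}\Phi$. By (F3), $\Phi$ is a $C^2$ solution of the Bellman equation on $D=\{\Phi>\mathcal M\Phi\}$.

Choose a Borel function $\hat u$ attaining the maximum in this equation on $D$, and a Borel function $\hat\zeta$ attaining the maximum in $\mathcal M\Phi$. With $u_t=\hat u(X_t)$, equation (2.1) has bounded, measurable, uniformly elliptic coefficients. It therefore has a strong Markov family of weak solutions [K1]. Run such a solution until the first time $t\ge0$ at which $X_t\notin D$, intervene with $\hat\zeta(X_t)$, and repeat.

By Itô's formula, $\Phi(x)$ equals the expected discounted net profit up to and including the $k$-th intervention, plus the expected discounted value of $\Phi$ just after it. Hence

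$$\tilde\psi(0)\,E\sum_ke^{-\rho\tau_k}\le m.$$

So $\tau_k\to\infty$ almost surely, and the control $w$ is admissible. Letting $k\to\infty$ gives $J^w(x)=\Phi(x)$. □

**COROLLARY 5.5.** Let $\psi$ satisfy (2.4). Each of the following statements, taken over problems in all dimensions, is equivalent to (1.1).

(i) $\Phi$ is always continuous.

(ii) $\Phi$ is always the pointwise infimum of the smooth verification functions.

(iii) $\Phi_N$ always converges to $\Phi$ uniformly.

If $\psi$ satisfies (5.1), or is regularly varying at $0$, the same is true of the following two statements.

(iv) $\Phi$ is Lipschitz in every uniformly elliptic problem.

(v) Every uniformly elliptic problem has an optimal control from every initial state.

*Proof.* If (1.1) fails, Theorem 3.1 refutes all five statements; for (iii), recall that $\Phi_N$ is continuous. If (1.1) holds, apply Theorems 4.1 and 5.1. A regularly varying $\psi$ satisfying (1.1) has index $0$, and therefore satisfies (5.1). □

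**REMARK 5.6.** The proofs also show that, for uniformly elliptic problems with a fixed cost $\psi(0)=\varepsilon\le1$, the worst Lipschitz constant is exponential in $1/\varepsilon$.

For the upper bound, $\theta\ge\varepsilon$. So (5.3), (5.8) and (5.9) hold for

$$\lambda(v)=\frac C\varepsilon\exp\Big(\frac{2Q}\varepsilon\big((A+1)m-v\big)\Big)$$

when $C$ is large. Hence $\operatorname{Lip}\Phi\le e^{C'/\varepsilon}$, with $C'$ independent of $\psi$.

For the lower bound, take the problem of Theorem 3.1a) for $\psi(r)=r$ and $H=3$, and raise the cost to $\varepsilon+r$. Then $\Phi(0)\le\frac14$ and $\Phi(2^{-k},0)\ge3-k\varepsilon$. Thus $\operatorname{Lip}\Phi\ge2^{\lfloor1/\varepsilon\rfloor}$.

**REMARK 5.7.** Condition (5.1) is used only in Lemma 5.4. We do not know whether Theorem 5.1 holds without it. We have not determined the least dimensions in which the phenomena of Theorem 3.1 occur.
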